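\documentclass{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\KL}[2]{D_{KL}\left(#1 \,\|\, #2\right)}

\title[Consistency of Neural Likelihood Approximation]{An Elementary Consistency Proof for Neural Likelihood Approximation in Bayesian Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Neural likelihood approximation, Bayesian inverse problem, consistency, nested Monte Carlo}
\subjclass[2020]{62G05, 62G20, 65C05}

\begin{document}

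\begin{abstract}
When the likelihood in a Bayesian inverse problem is unknown or expensive, it can be learned from joint samples of the unknown and the measurement. Schneider, Helin and Taghizadeh proposed to fit an un-normalized potential and to estimate its normalization by nested Monte Carlo, and they proved that this estimator is consistent. We give a short, self-contained proof of their theorem. An inequality of Pinsker type bounds the estimation error by the excess of the objective. One elementary law of large numbers, applied once to each Monte Carlo loop, shows that the excess tends to zero. The argument needs no bracketing numbers, no compactness of the model class and no moment estimates for density ratios. It applies without change on infinite-dimensional separable Hilbert spaces and requires only second moments.
\end{abstract}

\maketitle

\section{Introduction}
Posterior sampling in a Bayesian inverse problem \cite{Stuart} calls for many evaluations of the likelihood. In applications each of these may require the solution of a partial differential equation, and sometimes no formula for the likelihood is available at all. \emph{Neural likelihood approximation} \cite{PSM} replaces the likelihood by a surrogate trained on simulated or experimental data.

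A basic requirement for such a method is consistency: the surrogate should approach the true likelihood as the training set grows. For un-normalized surrogates this is the content of \cite[Theorem~3.7]{SHT}, due to Schneider, Helin and Taghizadeh. The purpose of this note is to prove that theorem by simpler means.

\subsection{State of the art}
Estimating an intractable normalization by simulation is the idea behind Monte Carlo maximum likelihood, whose convergence for fixed data is analysed in \cite{Geyer}. For parametric conditional models, asymptotic normality as both sample sizes grow is shown in \cite{MNPR}, with normalizations bounded away from zero. Uniform convergence of nested sample averages is proved in \cite{HCH} for finite-dimensional parameters and a Lipschitz outer function. In the present problem the parameter is a function, the outer function is the logarithm, and the normalization can be arbitrarily small.

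The proof in \cite{SHT} handles these features through a stability estimate for the log-normalization in $L^p$, for large $p$ (Lemma~2.6 there). That estimate rests on Gaussian bounds for the normalization, sub-Gaussianity of all surrogate joint distributions and two moment bounds for density ratios (Lemmas~2.5 and~A.1--A.3). It is then combined with the bracketing entropy bounds of Nickl and P\"otscher \cite{NP}, once to separate the minimum by compactness and once to make a pointwise limit theorem uniform (Theorems~3.4--3.6). The subsequent work \cite{SH} refers to \cite{SHT} for consistency of the nested estimator, and we are not aware of another proof.

The two tools that we use instead are classical. The first bounds the $L^1$ norm of a log-likelihood ratio in terms of the Kullback--Leibler (KL) divergence; it is due to Pinsker \cite{Pinsker}, see also Barron \cite{Barron}. The second is the uniform law of large numbers for equicontinuous families, which goes back to Ranga Rao \cite{Rao}. We prove both in the form needed here, so that no cited result enters the argument.

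\subsection{The problem setting}
Let $\mu$ be a Borel probability measure, the prior, on a separable Hilbert space $H$. Let $\F$ be a class of continuous potentials $f: H\times\R^m\to[0,\infty)$. For $f\in\F$ we define the normalization, the normalized potential and the posterior by
\begin{equation*}
    Z_f(y) := \E^\mu e^{-f(x,y)}, \qquad
    \ell_f(x,y) := f(x,y)+\log Z_f(y), \qquad
    \mu_f^y(dx) := e^{-\ell_f(x,y)}\mu(dx).
\end{equation*}
The true potential is $L\in\F$. This means that the unknown $x$ and the measurement $y$ have the joint distribution
\begin{equation}\label{eq: joint}
    \lambda(dx,dy) = \mu_L^y(dx)\,\pi(dy),
\end{equation}
where $\pi$ is the distribution of $y$. The objective and the distance introduced in \cite{SHT} are
\begin{equation*}
    \Phi(f) := \E^\lambda \ell_f, \qquad \norm{f-g}_\Phi := \E^\lambda|\ell_f-\ell_g|.
\end{equation*}
The estimator $f_N^*$ approximately minimizes an empirical objective $\Phi_N$, in which both $\E^\lambda$ and $Z_f$ are replaced by sample averages. The claim to be proved is that $\norm{f_N^*-L}_\Phi\to0$ in probability.

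\subsection{Our contribution}
The simplification comes from discretizing the sample space rather than the class $\F$. We then have no need to control how $\log Z_f$ varies with $f$, which is the source of most of the estimates in \cite{SHT}. The argument has three parts:
\begin{itemize}
    \item Lemma~\ref{lem: separation} bounds $\norm{f-L}_\Phi$ explicitly by a function of $\Phi(f)-\Phi(L)$. This takes the place of the compactness argument.
    \item Theorem~\ref{thm: uniform} shows that $\Phi_N\to\Phi$ uniformly on $\F$. The supremum over $\F$ is moved inside the outer Monte Carlo loop, after which the same lemma treats each loop.
    \item Theorem~\ref{thm: main} combines the two. It contains \cite[Theorem~3.7]{SHT} in full. It also allows $\dim H=\infty$, a case left open in \cite[Section~5]{SHT}.
\end{itemize}

Section~\ref{sec: objective} gives the assumptions and the bound on the distance. Section~\ref{sec: consistency} introduces the empirical objective and derives consistency, and Section~\ref{sec: conclusions} concludes. Two short appendices contain the remaining proofs.

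\section{The objective function and main properties}\label{sec: objective}
We begin by isolating the hypotheses that the proof uses and comparing them with those of \cite{SHT}. We then show that $L$ is a well-separated minimizer of $\Phi$.

\subsection{Assumptions}
Write $z=(x,y)$ and $\norm{z}^2=\norm{x}^2+\norm{y}^2$.

\begin{assumption}\label{ass: main}
The measures $\mu$, $\lambda$ and the class $\F\ni L$ have the following properties.
\begin{itemize}
    \item[(A1)] (Second moments) $\E^\mu\norm{x}^2<\infty$ and $\E^\lambda\norm{z}^2<\infty$.
    \item[(A2)] (Growth) There is $C>0$ such that $0\le f(z)\le W(z):=C(1+\norm{z}^2)$ for all $f\in\F$ and all $z$.
    \item[(A3)] (Equicontinuity) For every $z$, we have $\sup_{f\in\F}|f(z')-f(z)|\to0$ as $z'\to z$.
\end{itemize}
\end{assumption}

In \cite{SHT} the distribution $\lambda$ is proportional to $e^{-L(x,y)}\mu(dx)\,dy$, which is of the form \eqref{eq: joint}, and consistency is proved under the following conditions (Assumptions~1--3 there).
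\begin{itemize}
    \item[(S1)] $\E^\mu\exp(C_1\norm{x}^2)<\infty$ for some $C_1>0$.
    \item[(S2)] The class $\F\ni L$ is convex and closed, and its members are non-negative. There are $C_2^\pm>0$ and, for each $\varepsilon>0$, some $\delta>0$ such that all $f\in\F$ obey
    \begin{equation*}
        -C_2^- -\varepsilon\norm{x}^2+\delta\norm{y}^2\le f(x,y)\le C_2^+(1+\norm{z}^2).
    \end{equation*}
    \item[(S3)] $H=\R^n$, and the functions $f(z)/(1+\norm{z}^2)$, $f\in\F$, are continuously differentiable and uniformly bounded together with their first derivatives.
\end{itemize}

\begin{lemma}\label{lem: assumptions}
In the setting of \cite{SHT}, conditions \textup{(S1)--(S3)} imply Assumption~\ref{ass: main}.
\end{lemma}

The verification is in Appendix~\ref{app: auxiliary}. Assumption~\ref{ass: main} also covers Gaussian likelihoods on function spaces.

\begin{example}
Fix $K,\gamma>0$ and let $\F$ consist of the potentials $f(x,y)=\frac12\|\Gamma^{-1/2}(A(x)-y)\|^2$, where $A:H\to\R^m$ is $K$-Lipschitz, $\norm{A(0)}\le K$, and the covariance matrix $\Gamma$ has no eigenvalue below $\gamma$. The functions $\sqrt{f}$ are uniformly Lipschitz and uniformly bounded at the origin, which gives (A2) and (A3). If $\mu$ has a second moment and $y$ given $x\sim\mu$ has distribution $\mathcal N(A(x),\Gamma)$ for one such pair $(A,\Gamma)$, then (A1) holds as well.
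\end{example}

\subsection{Main properties}
Under Assumption~\ref{ass: main}, Jensen's inequality and (A2) give
\begin{equation}\label{eq: jensen}
    0\le-\log Z_f(y)\le B(y):=\E^\mu W(x,y)=C\big(1+\E^\mu\norm{x}^2+\norm{y}^2\big).
\end{equation}
Hence $|\ell_f|\le W+B$ for all $f\in\F$, and $W+B\in L^1(\lambda)$ by (A1). In particular, $\Phi$ and $\norm{\cdot}_\Phi$ are finite.

The next lemma is the inequality of Pinsker and Barron \cite{Pinsker,Barron}, with a non-optimal constant that permits a very short proof.

\begin{lemma}\label{lem: separation}
Let Assumption~\ref{ass: main} hold, let $f\in\F$ and put $D:=\Phi(f)-\Phi(L)$. Then $D\ge0$ and
\begin{equation*}
    \norm{f-L}_\Phi\le D+\sqrt{8D}.
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem: separation}]
Let $u:=\ell_f-\ell_L$. Then $\E^\lambda u=D$, and $\E^\lambda e^{-u}=\E^\pi\E^\mu e^{-\ell_f}=1$ by \eqref{eq: joint}. With $u_-:=\max(-u,0)$ we have the pointwise inequality $\frac12u_-^2\le e^{-u}-1+u$. Integrating it yields $0\le\E^\lambda u_-^2\le2D$. By the Cauchy--Schwarz inequality,
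\begin{equation*}
    \E^\lambda|u|=\E^\lambda u+2\,\E^\lambda u_-\le D+2\sqrt{2D}.\qedhere
\end{equation*}
\end{proof}

\section{Consistency of the data-driven method}\label{sec: consistency}
By Lemma~\ref{lem: separation}, it is enough to show that the estimator nearly minimizes $\Phi$. This will follow from uniform convergence of the empirical objective, which we now define.

\subsection{The data-driven objective}
Let $(x_i,y_i)_{i=1}^N$ be independent samples from $\lambda$. For each $i$, let $x_{i,1},\dots,x_{i,M}$ be independent samples from $\mu$, drawn independently of $y_i$. The inner sample size $M=M(N)$ tends to infinity with $N$, at an arbitrary speed. Following \cite{SHT}, set
\begin{equation*}
    \Phi_N(f):=\frac1N\sum_{i=1}^N\Big(f(x_i,y_i)+\log Z^M_{f,i}(y_i)\Big),
    \qquad
    Z^M_{f,i}(y):=\frac1M\sum_{j=1}^Me^{-f(x_{i,j},y)}.
\end{equation*}
We consider any estimator $f_N^*\in\F$ with
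\begin{equation}\label{eq: minimizer}
    \Phi_N(f_N^*)\le\inf_{f\in\F}\Phi_N(f)+\eta_N,
    \qquad \eta_N\to0\ \text{ in probability}.
\end{equation}
Adding a function of $y$ to $f$ changes neither $\ell_f$ nor $\Phi_N(f)$. It therefore makes no difference whether one works in $\F$ or, as in \cite{SHT}, with equivalence classes. All random suprema below are suprema of continuous functions of the samples, and so they are measurable. If $f_N^*$ is not chosen measurably, statements about it hold in outer probability.

\subsection{Consistency}
The following uniform law of large numbers is proved in Appendix~\ref{app: uniform}.

\begin{theorem}\label{thm: uniform}
Let Assumption~\ref{ass: main} hold. Then
\begin{equation*}
    \E\sup_{f\in\F}|\Phi_N(f)-\Phi(f)|\to0\quad\text{as }N\to\infty.
\end{equation*}
\end{theorem}

We arrive at the main result. Its deduction is the usual comparison for M-estimators, as in \cite[Theorem~5.7]{Vaart}.

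\begin{theorem}\label{thm: main}
Let Assumption~\ref{ass: main} hold and let $f_N^*$ satisfy \eqref{eq: minimizer}. Then, for each $\varepsilon>0$,
\begin{equation*}
    \mathbb P\big(\norm{f_N^*-L}_\Phi>\varepsilon\big)\to0\quad\text{as }N\to\infty.
\end{equation*}
In particular, this holds under the hypotheses \textup{(S1)--(S3)} of \cite[Theorem~3.7]{SHT}.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Since $L\in\F$, we have $\Phi_N(f_N^*)\le\Phi_N(L)+\eta_N$, and therefore
\begin{equation*}
    0\le\Phi(f_N^*)-\Phi(L)\le2\sup_{f\in\F}|\Phi_N(f)-\Phi(f)|+\eta_N.
\end{equation*}
By Theorem~\ref{thm: uniform} the right-hand side tends to zero in probability, and by Lemma~\ref{lem: separation} so does $\norm{f_N^*-L}_\Phi$. The last assertion follows from Lemma~\ref{lem: assumptions}.
\end{proof}

\begin{remark}
Since $\Phi(f)-\Phi(L)=\E^\pi\KL{\mu_L^y}{\mu_f^y}$, the proof also gives convergence of the surrogate posteriors in expected KL-divergence. It uses neither convexity of $\F$ nor the strict convexity of $\Phi$ shown in \cite[Theorem~2.8]{SHT}. Prior samples belonging to different indices $i$ need not be independent, so one batch of $M$ prior samples may serve all $N$ measurements.
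\end{remark}

\section{Conclusions}\label{sec: conclusions}
Consistency of neural likelihood approximation with un-normalized potentials follows from second moments, quadratic growth and equicontinuity. Separation of the minimum is a general property of the KL-divergence, and uniform convergence of the nested objective reduces to counting samples in the cells of a partition. The dimension of the unknown plays no role in either step. The argument is qualitative, and we have not addressed the question of convergence rates raised in \cite{SHT}.

\appendix
\section{Auxiliary results}\label{app: auxiliary}

\begin{proof}[Proof of Lemma~\ref{lem: assumptions}]
Condition (A2) is part of (S2). The prior has a second moment by (S1). So does $\lambda$, because the lower bound in (S2) with $\varepsilon=C_1/2$ gives
\begin{equation*}
    \iint\norm{z}^2e^{-L(z)}\mu(dx)\,dy
    \le e^{C_2^-}\,\E^\mu\Big[(1+\norm{x}^2)e^{C_1\norm{x}^2/2}\Big]
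    \int_{\R^m}(1+\norm{y}^2)e^{-\delta\norm{y}^2}dy<\infty.
\end{equation*}
Finally, let $w(z):=1+\norm{z}^2$. By (S3) there is $K$ such that every $f/w$ is bounded by $K$ and $K$-Lipschitz. Hence $|f(z')-f(z)|\le K|w(z')-w(z)|+Kw(z)\norm{z'-z}$, which gives (A3).
\end{proof}

Theorem~\ref{thm: uniform} relies on the following version in mean of Ranga Rao's law of large numbers \cite{Rao}. The proof by partition is the classical one.

\begin{lemma}\label{lem: lln}
Let $P$ be a Borel probability measure on a separable metric space $S$, and let $P_N$ be the empirical measure of $N$ independent samples from $P$. Let $\G$ be a family of real functions on $S$ that is equicontinuous at every point, and suppose that $|g|\le G$ for all $g\in\G$, where $G\in L^1(P)$. Then
\begin{equation*}
    \E\sup_{g\in\G}\big|\E^{P_N}g-\E^Pg\big|\to0\quad\text{as }N\to\infty.
\end{equation*}
\end{lemma}

\begin{proof}
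Fix $\varepsilon>0$. Each point has an open neighbourhood on which every $g\in\G$ oscillates by at most $\varepsilon$. By separability, countably many of these cover $S$. Making them disjoint, we obtain a partition of $S$ into non-empty Borel sets $S_k$. Pick $z_k\in S_k$ and let $c_k:=\sup_{g\in\G}|g(z_k)|$. Every $g\in\G$ is uniformly within $\varepsilon$ of the step function $\sum_kg(z_k)\mathbf 1_{S_k}$, so
\begin{equation*}
    \E\sup_{g\in\G}\big|\E^{P_N}g-\E^Pg\big|\le2\varepsilon+\sum_kc_k\,\E|P_N(S_k)-P(S_k)|.
\end{equation*}
The $k$-th summand tends to zero, since $P_N(S_k)$ has mean $P(S_k)$ and variance at most $1/N$. It is also at most $2c_kP(S_k)$. As $c_k\le G+\varepsilon$ on $S_k$, we have $\sum_kc_kP(S_k)\le\E^PG+\varepsilon<\infty$. The sum therefore tends to zero by dominated convergence, and $\varepsilon$ was arbitrary.
\end{proof}

\section{Proof of the data-driven estimate}\label{app: uniform}
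We split the error into the contributions of the two loops. For a single $f$, this splitting and the use of Jensen's inequality in Step~2 appear in the proof of \cite[Theorem~3.4]{SHT}. Here the supremum over $\F$ is carried through both steps.

\begin{proof}[Proof of Theorem~\ref{thm: uniform}]
With $\xi_i^M(y):=\sup_{f\in\F}|\log Z^M_{f,i}(y)-\log Z_f(y)|$, we have
\begin{equation}\label{eq: split}
    \sup_{f\in\F}|\Phi_N(f)-\Phi(f)|
    \le\sup_{f\in\F}\bigg|\frac1N\sum_{i=1}^N\ell_f(x_i,y_i)-\E^\lambda\ell_f\bigg|
    +\frac1N\sum_{i=1}^N\xi_i^M(y_i).
\end{equation}
The functions $e^{-f}$, $f\in\F$, take values in $[0,1]$. They are equicontinuous by (A3), since $t\mapsto e^{-t}$ is $1$-Lipschitz on $[0,\infty)$.

\smallskip
\noindent\textbf{Step 1: The outer loop.}
Fix $y$. By \eqref{eq: jensen} and bounded convergence,
\begin{equation*}
    \sup_{f\in\F}\bigg|\frac{Z_f(y')}{Z_f(y)}-1\bigg|
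    \le e^{B(y)}\,\E^\mu\sup_{f\in\F}\big|e^{-f(x,y')}-e^{-f(x,y)}\big|\to0
    \quad\text{as }y'\to y.
\end{equation*}
Thus the functions $\log Z_f$ are equicontinuous, and so are the functions $\ell_f$. Lemma~\ref{lem: lln}, with $P=\lambda$ and $G=W+B$, shows that the first term on the right of \eqref{eq: split} tends to zero in mean.

\smallskip
\noindent\textbf{Step 2: The inner loop.}
Since $(x_{i,j})_j$ is independent of $y_i$, the second term has mean $\int\E\,\xi_1^M(y)\,\pi(dy)$. We show that this integral tends to zero as $M\to\infty$. Fix $y$. By \eqref{eq: jensen} and Lemma~\ref{lem: lln}, now with $P=\mu$, $\G=\{e^{-f(\cdot,y)}:f\in\F\}$ and $G=1$,
\begin{equation*}
    \E\sup_{f\in\F}\bigg|\frac{Z^M_{f,1}(y)}{Z_f(y)}-1\bigg|
    \le e^{B(y)}\,\E\sup_{f\in\F}\big|Z^M_{f,1}(y)-Z_f(y)\big|\to0.
\end{equation*}
Hence $\xi_1^M(y)\to0$ in probability, and consequently $\E\min\{\xi_1^M(y),B(y)\}\to0$.

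To remove the truncation, we apply Jensen's inequality to the sample average:
\begin{equation*}
    0\le-\log Z^M_{f,1}(y)\le\frac1M\sum_{j=1}^MW(x_{1,j},y)\le B(y)+R_M,
    \qquad
    R_M:=C\bigg|\frac1M\sum_{j=1}^M\norm{x_{1,j}}^2-\E^\mu\norm{x}^2\bigg|.
\end{equation*}
By \eqref{eq: jensen}, $-\log Z_f(y)$ also lies in $[0,B(y)+R_M]$. Thus $\xi_1^M(y)\le B(y)+R_M$, and
\begin{equation*}
    \int\E\,\xi_1^M(y)\,\pi(dy)\le\int\E\min\{\xi_1^M(y),B(y)\}\,\pi(dy)+\E R_M.
\end{equation*}
The integral on the right tends to zero by dominated convergence, because $B\in L^1(\pi)$. Finally, $\E R_M\to0$ by Lemma~\ref{lem: lln} for the single function $\norm{x}^2$.
\end{proof}

\end{document}
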